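# Optimal nonlinear quantum linear algebra: element-wise functions, equivariant layers and softmax attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for neural networks must apply nonlinear functions to the entries of block-encoded matrices. The known general circuits have an encoding factor that can be exponential in the degree of the function. We determine the cost of this task for every function on real $N\times N$ matrices. Both the encoding factor and the query complexity are given by one-variable approximation problems with weight $x^2+1/N$. One circuit attains both optima, up to absolute constants and an additive $O(\log N)$ queries, and its ancilla count does not grow with the degree. We further show that every permutation-equivariant polynomial map of bounded degree can be block-encoded within a constant factor of its worst-case output norm. As an application, we encode the whole softmax attention matrix at any temperature, at a cost polynomial in the encoding factor of the logits and in $\log N$.

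## I. Introduction

The quantum singular value transformation (QSVT) reduces the task of applying a function to the spectrum of a matrix to polynomial approximation in one variable [1]. The maximum of the function sets the encoding factor, and its approximate degree sets the number of queries [1,2]. Neural networks need a different operation, since activations and attention act on matrix entries.

Guo et al. introduced element-wise functions of block encodings to build a quantum transformer [3]. Starting from a Hadamard product circuit [4], they implement $\sum_{j=1}^{\ell}c_jx^j$ with encoding factor $\sum_j|c_j|$. For a Chebyshev polynomial, which is bounded by one, this factor is about $(1+\sqrt2)^\ell/2$. Their attention circuit returns one row, with the logits scaled down to spectral norm at most one.

Rossi and Sarkar made the ancilla count logarithmic in $\ell$ [5], and Yang et al. reduced the depth [6]. Their general constructions still pay the coefficient sum, although Ref. [5] shows that the output norm grows at most quadratically in $\ell$. Both papers obtain an $\Omega(\ell)$ query bound, from diagonal inputs or from a single entry. Such inputs cannot reveal a dependence on the dimension.

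In this work, we give the element-wise counterpart of the QSVT theory, with matching upper and lower bounds for each individual function. We then treat all polynomial maps with the permutation symmetry of a neural network layer. Guo et al. observed that matrix norms dominate the cost of their algorithm. We prove that, for symmetric maps of bounded degree, the output norm is the only obstruction.

## II. Results

The input is a block encoding of a real $N\times N$ matrix $A$ with $\|A\|\le1$. For a bounded function $f:[-1,1]\to\mathbb R$, the target is $f^\circ(A)=(f(A_{ij}))_{ij}$. The circuit must work for every such $A$, with error $\epsilon$ in spectral norm. An input encoding factor $\beta$ is handled by using the function $f(\beta x)$.

Define
$$
w(x)=x^2+\frac1N,\qquad \|h\|_w=\sup_{|x|\le1}\frac{|h(x)|}{w(x)},
$$
$$
\Lambda(f)=\min_{c\in\mathbb R}\big(|c|+\|f-cx\|_w\big),\qquad
D_\epsilon(f)=\min\{\deg p:\ \|f-p\|_w\le\epsilon\}.
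$$

**Theorem 1 (Optimal element-wise functions, informal).** *For every $f$, $N$ and $\epsilon$, one can encode $f^\circ(A)$ with factor $O(\Lambda(f)+\epsilon)$ and $O(D_{\epsilon/2}(f)+1)$ queries. The number of ancillas does not depend on $f$ or $\epsilon$. Conversely, for an absolute constant $C$, every circuit has factor at least $\Lambda(f)/C-\epsilon$. Whatever its factor, it makes at least $D_{C\epsilon}(f)/C-\log_2N$ queries.*

There is thus essentially no trade-off between the two resources. The formal statements are Theorems 4–6 of the Supplementary Material (SM).

### A. Activation functions

Table I evaluates Theorem 1 in four cases. The first row is an exponential improvement over the coefficient sum. The other rows show three different behaviors among common activations. GELU has a cost independent of the dimension. Squared ReLU has bounded output norm, but needs polynomially many queries in $N$. For ReLU, both resources grow with $N$.

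| $f(x)$ | Optimal encoding factor | Queries |
|---|---|---|
| Degree $\ell$, bounded by $1$, $f(0)=0$ | $O(\ell^2)$ | $O(\ell)$ |
| $\mathrm{GELU}(\beta x)$, $\beta\ge1$ | $\Theta(\beta\min\{\beta,\sqrt N\})$ | $O(\beta\log(\beta/\epsilon))$ |
| $\mathrm{ReLU}(x)^2$ | $\Theta(1)$ | $\Theta(\sqrt{N/\epsilon})$ |
| $\mathrm{ReLU}(x)$ | $\Theta(\sqrt N)$ | $\Theta(N/\epsilon)$ |

*Table I. Costs for $\epsilon$ below an absolute constant. The $\Theta$ entries include lower bounds against all quantum circuits.*

### B. Equivariant layers

Regard the weights of a network as inputs alongside the data. Relabeling the tokens or the neurons then only relabels the output. We call such a map *equivariant*. Examples include attention, message passing on graphs, and their gradients.

**Theorem 2 (Equivariant maps, informal).** *Let $\Phi$ be an equivariant polynomial map of degree $k$ in $m$ real matrices. Let $\Gamma(\Phi)$ be its largest output norm on inputs of norm at most one. Then $\Phi$ has an exact encoding with $O(mk)$ queries and factor $C_{k,m}\Gamma(\Phi)$, where $C_{k,m}$ does not depend on the dimensions.*

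No exact encoding has a factor below $\Gamma(\Phi)$. The theorem also gives a converse to the polynomial method. A family of equivariant maps has dimension-independent query complexity at a given error if and only if polynomials of bounded degree approximate it to that error.

### C. Quantum transformer

**Theorem 3 (Full softmax, informal).** *For every $\beta\ge1$, the whole matrix $\mathrm{softmax}(\beta A)$ can be encoded with factor $O(\beta)$ and $\mathrm{poly}(\beta,\log(N/\epsilon))$ queries.*

The construction of Ref. [3] treats one row at $\beta=1$. Its Taylor series would have coefficient sum $e^{\Theta(\beta)}$ for general $\beta$. Theorem 3 processes all tokens together, so layers compose without tomography. If $\kappa$ bounds the input encoding factors, the hidden spectral norms and the conditioning of layer normalization, then $L$ layers cost $(\kappa L\log(Nd/\epsilon))^{O(L)}$ queries, where $d$ is the embedding dimension (Corollary 2).

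## III. Discussion

Theorem 1 reduces the cost of any element-wise nonlinearity to a calculation in one variable. Its bounds concern the worst case over real inputs. A promise on the entries, or an oracle that returns them as bits, can make the task cheaper. We have not removed the additive $\log N$ from the lower bound.

The constant in Theorem 2 is $(2km)^{O(k)}$. A superpolynomial dependence on $k$ is unavoidable (Remark 1), so the absolute constants of Theorem 1 do not extend to all equivariant maps.

We have not optimized the exponent in Theorem 3, and we treat unmasked attention. Unit-length tokens force $\kappa^2\ge N/d$. The multilayer bound is therefore polylogarithmic only for wide models, and we claim no exponential speedup for present language models.

## IV. Methods

### A. Proof sketch of the upper bound in Theorem 1

We split a polynomial as $bx+x^2g_2(x)+g_0(x)/N$. The entries $A_{ij}$ are the eigenvalues of a diagonal operator on index pairs, so QSVT applies $g_2$ to them. One query takes a column index to a pair, and another takes the pair to a row index. Together these two queries supply the factor $A_{ij}^2$ with no loss of normalization. Using uniform superpositions in their place supplies $1/N$.

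The diagonal encoding adapts the nonlinear amplitude transformation [7]. The two outer queries are a two-sided form of the importance weighting of Rattew and Rebentrost [8], related to the row and column states of Szegedy [9].

### B. Proof sketch of the lower bound in Theorem 1

The polynomial method [10] turns a circuit into a polynomial in $N^2$ variables. To reach one variable, we use random matrices whose entry distributions have matching moments. These matrices occasionally have norm above one, where the polynomial may be exponentially large. Gaussian tails of width about $T^{-1/2}$ control this event for a $T$-query circuit. A polynomial partition of unity cuts every dual witness for $D_\epsilon(f)$ into pieces with such tails, at a constant-factor cost in degree.

Moment matching by duality is standard in statistics [11] and has been used for quantum lower bounds [12]. Dual witnesses with rapid decay are central to the work of Bun, Kothari and Thaler [13].

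### C. Equivariant maps and softmax

An equivariant polynomial is a sum of tensor contractions indexed by set partitions [14]. Mingo and Speicher found the norm of a single contraction [15], and their factorization can be read as a circuit, as in Arad and Landau [16]. We show that different contractions cannot cancel by more than a dimension-independent factor.

For softmax, we expand the reciprocal of each partition function as a telescoping sum over scales. At each scale the exponential can be capped, and the capped function has small $w$-norm.

## References

1. A. Gilyén, Y. Su, G. H. Low and N. Wiebe, *Quantum singular value transformation and beyond*, STOC 2019. Numbering follows arXiv:1806.01838.
2. A. Montanaro and C. Shao, *Quantum and classical query complexities of functions of matrices*, STOC 2024.
3. N. Guo et al., *Quantum Transformer: Accelerating model inference via quantum linear algebra*, arXiv:2402.16714.
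4. L. Zhao, Z. Zhao, P. Rebentrost and J. Fitzsimons, *Compiling basic linear algebra subroutines for quantum computers*, Quantum Mach. Intell. 3 (2021).
5. Z. M. Rossi and R. Sarkar, *Quantum element-wise transforms*, arXiv:2606.06456.
6. C. Yang, Y. Li, H. Yao and Z. Fan, *Resource-tunable quantum circuit implementation of nonlinear element-wise transformations*, arXiv:2609.39295.
7. N. Guo, K. Mitarai and K. Fujii, *Nonlinear transformation of complex amplitudes via quantum singular value transformation*, Phys. Rev. Research 6 (2024).
8. A. G. Rattew and P. Rebentrost, *Non-linear transformations of quantum amplitudes*, arXiv:2309.09839.
9. M. Szegedy, *Quantum speed-up of Markov chain based algorithms*, FOCS 2004.
10. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM 48 (2001).
11. Y. Wu and P. Yang, *Minimax rates of entropy estimation on large alphabets via best polynomial approximation*, IEEE Trans. Inf. Theory 62 (2016).
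12. C. Kayal, F. Magniez, S. Sen and D. Szabó, *Quantum query lower bounds from classical moment matching*, arXiv:2611.05117.
13. M. Bun, R. Kothari and J. Thaler, *The polynomial method strikes back*, STOC 2018.
14. H. Maron, H. Ben-Hamu, N. Shamir and Y. Lipman, *Invariant and equivariant graph networks*, ICLR 2019.
15. J. A. Mingo and R. Speicher, *Sharp bounds for sums associated to graphs of matrices*, J. Funct. Anal. 262 (2012).
16. I. Arad and Z. Landau, *Quantum computation and the evaluation of tensor networks*, SIAM J. Comput. 39 (2010).
17. R. A. DeVore and G. G. Lorentz, *Constructive Approximation* (Springer, 1993).
18. R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
19. A. She and H. Yuen, *Unitary property testing lower bounds by polynomials*, ITCS 2023.
20. A. Ambainis and A. Belovs, *An exponential separation between quantum query complexity and the polynomial degree*, CCC 2023, arXiv:2301.09218.
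21. A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab. 44 (2016).

# Supplementary Material

## Appendix A: Preliminary

### 1. Notation

Throughout, $N=2^n\ge2$. A *contraction* is a real matrix of spectral norm at most one. We write $\|g\|_\infty$ for the supremum of $|g|$ on $[-1,1]$, and $|+\rangle$ for a uniform superposition. The letter $C$ denotes an absolute constant that may change between occurrences.

We use the following classical facts [17]. Let $g$ be a polynomial of degree at most $\ell$, where $\ell\ge1$.

- Bernstein's inequality gives $|g'(x)|\le2\ell\|g\|_\infty$ and $|g''(x)|\le C\ell^2\|g\|_\infty$ for $|x|\le1/2$.
- Chebyshev's growth bound gives $|g(x)|\le(2|x|)^\ell\|g\|_\infty$ for $|x|\ge1$. The coefficients of $g$ are at most $2^{O(\ell)}\|g\|_\infty$.
- Suppose a real function extends analytically to $|\mathrm{Im}\,x|\le\rho\le1$ and is bounded there by $B$. Then it has degree-$\ell$ approximations on $[-1,1]$ with error $O(B/\rho)e^{-\Omega(\rho\ell)}$. We call this the *strip bound*.

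### 2. Quantum procedures

A unitary $U$ is an $(\alpha,a,\epsilon)$-encoding of $B$ if
$$
\|B-\alpha(\langle0^a|\otimes I)U(|0^a\rangle\otimes I)\|\le\epsilon .
$$
We call $\alpha$ the *factor*. Rectangular matrices are padded with zeros, and arbitrary one- and two-qubit gates are allowed. We use three results of Ref. [1].

- **Arithmetic** (Lemmas 52 and 53). Factors multiply under products. A sum $\sum c_jB_j$ has factor $\sum|c_j|\alpha_j$.
- **QSVT** (Theorem 56). From a $(1,a,0)$-encoding of a Hermitian $H$ and a real polynomial $g$ of degree at most $\ell$, one obtains a $(2\|g\|_\infty,a+2,0)$-encoding of $g(H)$. This takes $O(\ell)$ queries and $O(\ell(a+1))$ gates.
- **Amplification** (Theorem 30). An exact encoding of $B$ with factor $\alpha$ gives one with any smaller factor $\alpha'\ge2\|B\|$ and relative error $\delta$. This takes $O(\gamma\log(\gamma/\delta))$ queries, where $\gamma=\alpha/\alpha'$. A real block stays real.

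The copy map $\Delta|j\rangle=|j\rangle|j\rangle$ and its transpose have factor-one encodings made of $n$ CNOT gates.

## Appendix B: Problem formulations

**Definition 1 (Implementation).** Fix $a\ge1$, and let $\Phi$ map tuples of contractions to real matrices. A circuit *implements* $\Phi$ with factor $\alpha$ and error $\epsilon$ if, given any $(1,a,0)$-encodings of any input tuple, it encodes the output with that factor and error. A query is a possibly controlled use of an input unitary or its inverse. We set $\Gamma(\Phi)=\sup\|\Phi\|$ over all input tuples.

Every implementation has $\alpha\ge\Gamma(\Phi)-\epsilon$.

**Problem 1 (Element-wise function).** Implement $A\mapsto f^\circ(A)$ on $N\times N$ contractions, for a bounded $f:[-1,1]\to\mathbb R$. We write $\Gamma(f)$ for $\Gamma(f^\circ)$.

For the second problem, fix index *types* $\tau$ whose sizes $N_\tau\le N$ are powers of two. Each input and the output has a row type and a column type. Vectors and scalars use a type of size one. A map is *equivariant* if permuting the indices of any one type in all inputs permutes those indices of the output in the same way.

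**Problem 2 (Equivariant map).** Implement an equivariant polynomial map of degree at most $k\ge1$ in $m$ matrices.

## Appendix C: Main results

### 1. The norm of an element-wise function

**Theorem 4 (Norm formula).** *Every bounded $f$ satisfies $\Gamma(f)\le2\Lambda(f)$ and $\Lambda(f)\le C\,\Gamma(f)$.*

*Proof.* For a contraction $A$, the matrix $w^\circ(A)$ has row and column sums at most $2$. The Schur test gives $\Gamma(h)\le2\|h\|_w$ for every $h$, which proves the first inequality.

For the second, choose an absolute $C_1\ge1$ with the following property, and put $\delta=1/(C_1\sqrt N)$. An $N\times N$ matrix with independent centered entries bounded by $\delta$ is a contraction with probability at least $3/4$ [18, Theorem 4.4.5].

Let $c=f(\delta)/\delta$. The matrix with one column of entries $\delta$ and zeros elsewhere shows that $\sqrt N|f(\delta)|\le\Gamma(f)$. Hence $|c|\le C_1\Gamma(f)$. Put $h=f-cx$ and $\gamma=\Gamma(h)\le(1+C_1)\Gamma(f)$. Then $h(\delta)=0$, and it suffices to prove $\|h\|_w\le C\gamma$.

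*Small arguments.* Let $|x|\le\delta$, and take $z=\pm\delta$ with $xz\le0$. Fill a matrix with independent centered entries taking the values $x$ and $z$. Each entry equals $x$ with probability at least $1/2$. By Markov's inequality, the fraction $\theta$ of such entries is at least $1/4$ with probability at least $1/3$. Some outcome is therefore a contraction $A$ with $\theta\ge1/4$. Evaluating $\langle+|h^\circ(A)|+\rangle$ gives
$$
N|\theta h(x)+(1-\theta)h(z)|\le\gamma,\qquad\text{so}\qquad |h(x)|\le4\gamma/N+3|h(z)|.
$$
Using first $z=\delta$ and then $z=-\delta$ yields $|h|\le16\gamma/N$ on $[-\delta,\delta]$.

*Large arguments.* Let $\delta\le|x|\le1$, and let $m=3^s$ be the largest power of three not exceeding $\min\{N,x^{-2}\}$. Then $1/m\le3C_1^2x^2$. Define $F_{ij}=\cos(2\pi\langle i,j\rangle/3)$ for $i,j\in\mathbb F_3^s$. This is the real part of a Fourier matrix, so $\|F\|\le\sqrt m$. Thus $xF$, padded with zeros, is a contraction.

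Every row $i\ne0$ of $xF$ has $m/3$ entries $x$ and $2m/3$ entries $-x/2$. For $m\ge3$, applying $h^\circ(xF)$ to the all-ones vector gives
$$
|h(x)+2h(-x/2)|\le\frac{3\gamma}{\sqrt{m(m-1)}}\le\frac{4\gamma}{m}.
$$
The final bound also holds for $m=1$, because $|h|\le\gamma$. So $g(x)=h(x)/x^2$ satisfies
$$
|g(x)|\le\tfrac12|g(-x/2)|+12C_1^2\gamma .
$$
We already have $|g|\le64C_1^2\gamma$ for $\delta/2\le|x|\le\delta$. Induction over dyadic intervals extends this bound to all $|x|\ge\delta$. ∎

### 2. The circuit

**Theorem 5 (Element-wise polynomial).** *Let $p$ be a real polynomial of degree at most $\ell$, where $\ell\ge1$. Then $p^\circ$ has an exact implementation with factor $O(\Lambda(p))$, $O(\ell)$ queries, $O(a+n)$ ancillas and $O(\ell(a+n))$ gates. The diagonal matrix of row sums of $p^\circ(A)$ has one with factor $O(\|p\|_w)$ and the same resources.*

*Proof.* For a polynomial $g$, let
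$$
\mathcal D_g=\sum_{i,j}g(A_{ij})\,|i,j\rangle\langle i,j|.
$$
For $g(x)=x$, this Hermitian operator equals $(\Delta^\top\otimes I)(I\otimes A\otimes I)(I\otimes\Delta)$. It therefore has a factor-one encoding with one query and $a+n$ ancillas. QSVT then encodes $\mathcal D_g$ with factor $2\|g\|_\infty$.

Acting on a basis vector $|j\rangle$ verifies the identities
$$
\Delta^\top(I\otimes A)\,\mathcal D_g\,(A\otimes I)\Delta=\big(A_{ij}^2\,g(A_{ij})\big)_{ij},
$$
$$
(I\otimes\langle+|)\,\mathcal D_g\,(|+\rangle\otimes I)=g^\circ(A)/N .
$$
Both right-hand sides thus have factor $2\|g\|_\infty$.

Take $c$ attaining $\Lambda(p)$. Lemma 5, applied to $p-cx$, gives
$$
p=(c+b)x+x^2g_2+g_0/N .
$$
Here $g_0,g_2$ have degree $O(\ell)$, and $\sqrt N|b|$, $\|g_0\|_\infty$ and $\|g_2\|_\infty$ are $O(\|p-cx\|_w)$. A linear combination of the three terms proves the first claim.

For the second, use the same splitting with $c=0$. Put $V=(I\otimes A^\top)\Delta$ and $V_0=I\otimes|+\rangle$, so that $V|i\rangle=\sum_jA_{ij}|i,j\rangle$. The diagonal matrix of row sums is
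$$
b\sqrt N\,V_0^\top V+V^\top\mathcal D_{g_2}V+V_0^\top\mathcal D_{g_0}V_0 .\qquad∎
$$

For a general $f$, choose $p$ of degree $D_{\epsilon/2}(f)$ with $\|f-p\|_w\le\epsilon/2$. Then $\Gamma(f-p)\le\epsilon$ and $\Lambda(p)\le\Lambda(f)+\epsilon/2$. This proves the upper bound in Theorem 1.

### 3. The query lower bound

A circuit can use the whole input unitary, so we first remove the dependence on its other blocks. Invariant theory is combined with the polynomial method in a similar way in Ref. [19].

**Lemma 1 (Circuits give polynomials).** *If $\Phi$ has a $T$-query implementation with error $\epsilon$, then a real polynomial map $P$ of degree at most $T$ satisfies $\|P-\Phi\|\le\epsilon$ on all contractions.*

*Proof.* Consider one square input. Several inputs are padded and treated in turn. For orthogonal $W_1,W_2$, use the orthogonal oracle
$$
U=\begin{pmatrix}A&B\\B'&B''\end{pmatrix}
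=\begin{pmatrix}A&\sqrt{I-AA^\top}\,W_1\\W_2\sqrt{I-A^\top A}&-W_2A^\top W_1\end{pmatrix}.
$$
The real part of the rescaled output block is a polynomial of degree at most $T$ in the entries of $U$. It lies within $\epsilon$ of $\Phi(A)$, and so does any average of it.

The first fundamental theorem for the orthogonal group says that an invariant polynomial of several vectors is a polynomial in their inner products. Averaging over Haar-random $W_1$ thus gives a polynomial in $A$, $B'$ and
$$
BB^\top=I-AA^\top,\qquad BB''^\top=-AB'^\top,\qquad B''B''^\top=I-B'B'^\top .
$$
It has degree at most $T$ in $(A,B')$. Averaging over $W_2$ leaves a polynomial in $A$ and $B'^\top B'=I-A^\top A$, again of degree at most $T$ in $A$. ∎

A finitely supported signed measure $\sigma$ on $[-1,1]$ is *$t$-null* if it annihilates all polynomials of degree at most $t$. Let $C_0$ be the integer constant of Lemma 6.

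**Lemma 2 (Local bound).** *Let $t\ge n$ be an integer and let $K=64C_0t$. Suppose that $\|f\|_\infty\le\epsilon$, and that a polynomial map $P$ of degree at most $t$ satisfies $\|P-f^\circ\|\le\epsilon$ on contractions. Then every $t$-null $\sigma$ and every $y\in[-1,1]$ satisfy*
$$
\Big|\int f\,d\sigma\Big|\le C\epsilon\int\Big(x^2+y^2+\frac1N\Big)e^{K(x-y)^2}\,d|\sigma|(x).
$$

*Proof.* The claim is immediate if $|y|>1/2$ or $\sigma=0$, so assume otherwise. Extend $f$ by zero outside $[-1,1]$. Let $m$ be the largest power of two with $m\le N$ and $my^2\le1/4$. Then $1/m\le8y^2+1/N$. Set
$$
r=2t,\qquad s=\frac rK=\frac1{32C_0},\qquad
Z=\int\Big((x-y)^2+\frac1m\Big)e^{K(x-y)^2}d|\sigma|,\qquad \lambda=\frac{s}{2mZ}.
$$
It suffices to prove $|\int f\,d\sigma|\le C\epsilon Z$.

*Two distributions.* Let $\sigma_\pm$ be the positive and negative parts of $\sigma$. Let $\tau_\pm$ be the images of $\lambda\sigma_\pm$ under $x\mapsto x-y$. They have the same mass $\mu$, and $2\mu\le\lambda mZ<1$. Let $\check\tau$ be the reflection of $\tau_+$ about zero, and define probability measures
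$$
\nu_\pm=\tau_\pm+\check\tau+(1-2\mu)\delta_0 .
$$
Their moments agree up to order $t$. Since $\nu_+$ is symmetric, both are centered. Moreover,
$$
\int_{\xi\ne0}\Big(\xi^2+\frac1m\Big)e^{K\xi^2}d\nu_\pm\le2\lambda Z=\frac sm .
$$
For $k\ge1$, the quantity $\xi^{2k}$ is at most $k!K^{-k}e^{K\xi^2}$ and at most $(k-1)!K^{1-k}\xi^2e^{K\xi^2}$. Hence
$$
\int\xi^{2k}d\nu_\pm\le\min\{1,r/m\}\,k!\,K^{-k}.\tag{1}
$$

*Two random matrices.* Let $H$ be the $m\times m$ Sylvester–Hadamard matrix. At least $m^2/2$ of its entries equal $+1$. Let $X$ have independent entries of law $\nu_\pm$ at those positions and zeros elsewhere. Let $A=yH+X$, padded to size $N$, and note that $\|yH\|\le1/2$. Independence and moment matching give
$$
\mathbb E_+P(A)=\mathbb E_-P(A).\tag{2}
$$

Let $u$ be the uniform unit vector on the first $m$ coordinates, and put $R=u^\top(f^\circ(A)-P(A))u$. If $\|A\|\le1$, then $|R|\le\epsilon$.

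If $\|A\|>1$, then $2\|X\|>1$ and $\|A\|\le2\|X\|$. We always have $\|f^\circ(A)\|\le N\epsilon$, so $\|P\|\le2N\epsilon$ on contractions. Chebyshev's growth bound along the line through $A$ gives
$$
|R|\le N\epsilon+2N\epsilon(4\|X\|)^t\le3N\epsilon\,2^t(2\|X\|)^r .
$$
By Eq. (1) and Lemma 6, $\mathbb E_\pm\|X\|^r\le\max\{N,2t\}(C_0s)^t$. Both $N$ and $2t$ are at most $2^t$. Therefore
$$
\mathbb E_\pm|R|\le\epsilon+3\epsilon(32C_0s)^t=4\epsilon .
$$
Finally, Eq. (2) gives
$$
8\epsilon\ge|\mathbb E_+R-\mathbb E_-R|\ge\frac m2\,\lambda\Big|\int f\,d\sigma\Big|=\frac{s}{4Z}\Big|\int f\,d\sigma\Big|.\qquad∎
$$

**Theorem 6 (Query lower bound).** *If $f^\circ$ has a $T$-query implementation with error $\epsilon$ and any factor, then $D_{C\epsilon}(f)\le C(T+n)$.*

*Proof.* Take $P$ from Lemma 1. The polynomial $p_0(x)=P(x|1\rangle\langle1|)_{11}$ has degree at most $T$ and satisfies $\|f-p_0\|_\infty\le\epsilon$. Replace $f$ by $f-p_0$ and $P$ by $P-p_0^\circ$. Lemma 2 now applies with $t=T+n$.

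Put $M=8K$. For $0\le j\le M$, define
$$
y_j=\frac{2j}M-1,\qquad b_j(x)=\binom Mj\Big(\frac{1+x}2\Big)^j\Big(\frac{1-x}2\Big)^{M-j}.
$$
Then $b_j(x)=\Pr[Y=y_j]$, where $Y$ is the average of $M$ independent signs of mean $x$. Hoeffding's lemma gives $\mathbb Ee^{\theta(Y-x)}\le e^{\theta^2/(2M)}$. Averaging over a centered Gaussian $\theta$ of variance $4K$ yields
$$
\mathbb Ee^{2K(Y-x)^2}\le(1-4K/M)^{-1/2}=\sqrt2 .
$$
Since $y^2\le2x^2+(2/K)e^{K(x-y)^2}$, it follows that
$$
\sum_jb_j(x)\Big(x^2+y_j^2+\frac1N\Big)e^{K(x-y_j)^2}\le\sqrt2\Big(3x^2+\frac1N+\frac2K\Big).\tag{3}
$$

To remove the term $2/K$ near the origin, let $\chi(x)=(1-x^2)^K$. On $[-1,1]$ we have $0\le\chi\le e^{-Kx^2}$ and $1-\chi\le\min\{1,Kx^2\}$.

Let $\ell=t+10K$, and let $\sigma$ be $\ell$-null. Every summand in
$$
\sigma=\chi\sigma+\sum_j(1-\chi)b_j\,\sigma
$$
is $t$-null, because the multiplying polynomials have degree at most $10K$. Apply Lemma 2 with $y=0$ to the first summand and with $y=y_j$ to the others. By Eq. (3) and the bounds on $\chi$,
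$$
\Big|\int f\,d\sigma\Big|\le C\epsilon\int\Big[w+\sqrt2\Big(5x^2+\frac1N\Big)\Big]d|\sigma|\le C\epsilon\int w\,d|\sigma| .
$$

By linear programming duality, each finite $S\subset[-1,1]$ admits a polynomial $p$ of degree at most $\ell$ with $|f-p|\le C\epsilon w$ on $S$. The set of these polynomials is compact when $|S|>\ell$. The finite intersection property gives one polynomial that works on all of $[-1,1]$. Adding back $p_0$ completes the proof. ∎

**Corollary 1 (Activation functions).** *The bounds in Table I hold.*

*Proof.* In the first row, Bernstein's inequality gives $|f'(0)|\le2\ell$ and $|f(x)-f'(0)x|\le C\ell^2x^2$ for $|x|\le1/2$. The latter bound is immediate for $|x|>1/2$. Hence $\Lambda(f)=O(\ell^2)$.

For the other factors, note that $\Lambda(f)\ge|f(x)+f(-x)|/(2w(x))$ for every $x$. For GELU, squared ReLU and ReLU, evaluate this at $x=\max\{1/\beta,N^{-1/2}\}$, $x=1$ and $x=N^{-1/2}$ respectively. The matching upper bounds use $c=\beta/2$, $0$ and $1/2$, together with $|\mathrm{GELU}(u)-u/2|\le\min\{u^2,|u|\}$.

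Next, $\mathrm{GELU}(\beta x)=\beta x/2+x^2g(x)$, where
$$
g(x)=\frac{\beta^2}{\sqrt{2\pi}}\int_0^1e^{-\beta^2x^2u^2/2}du .
$$
We have $|g|\le\beta^2$ on $|\mathrm{Im}\,x|\le1/\beta$, so the strip bound gives the stated degree.

Finally, let $f=\mathrm{ReLU}^s$ with $s\in\{1,2\}$. Jackson's theorem [17] gives uniform error $O(\ell^{-s})$ in degree $\ell$. Hence $D_\epsilon(f)=O((N/\epsilon)^{1/s})$.

Conversely, let $\|f-p\|_w\le\epsilon\le1/32$ with $\deg p\le\ell$ and $\ell\ge1$. Put $\eta=1/(16\ell)$ and $z=\eta/100$. We claim that $\epsilon/N\ge z^s/16$, and may assume $\epsilon/N\le\eta^s$. Then $|p(x)|\le2\eta^{s-2}(x^2+\eta^2)$. By Lemma 4 and Bernstein's inequality, $p$ differs from its quadratic Taylor polynomial by at most $2\eta^{s-3}|x|^3$ for $|x|\le1/2$.

The functional $h\mapsto h(2z)-3h(z)+3h(0)-h(-z)$ annihilates quadratics. Its absolute value is $z^s$ on $f$, and at most $24\eta^{s-3}z^3\le z^s/4$ on $p$. Thus
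$$
z^s\le z^s/4+8\epsilon(z^2+1/N),
$$
which proves the claim. So $D_\epsilon(f)=\Omega((N/\epsilon)^{1/s})$. For small enough $\epsilon$, this absorbs the additive $n$ in Theorem 6. ∎

### 4. Equivariant polynomial maps

A $k$-linear map of matrices has $2k+2$ index slots, two for each input and two for the output. Let $\pi$ partition the slots into blocks, each of a single type. Define $E_\pi(A_1,\dots,A_k)_{ij}$ by summing the product of the $k$ input entries over all index assignments that are constant on blocks and put $(i,j)$ in the output slots.

Draw a multigraph with a vertex for each block, an edge for each input, and a dangling *leg* for each output slot. A *piece* is a connected component that remains after all bridges are deleted. For a piece $\mathcal C$, let $d_{\mathcal C}$ count the bridges and legs attached to it, and let $N_{\mathcal C}$ be the smallest size among its vertices. Put
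$$
\rho_\pi=\prod_{\mathcal C}N_{\mathcal C}^{\max\{0,\,2-d_{\mathcal C}\}/2}.
$$
For equal sizes, the norm formula below and the orientation argument are due to Mingo and Speicher [15]. We include a proof that covers unequal sizes and exhibits the circuit.

**Lemma 3 (One contraction).** *We have $\Gamma(E_\pi)=\rho_\pi$. The map $E_\pi$ has an exact implementation with factor $\rho_\pi$, $k$ queries and $O((k+1)n)$ gates.*

*Proof.* For the lower bound, put a rectangular identity matrix on every edge that is not a bridge. This forces all indices in a piece to agree. Let $u_{\mathcal C}$ be the uniform unit vector on the first $N_{\mathcal C}$ coordinates if $d_{\mathcal C}=1$, and the first basis vector otherwise. Put $u_{\mathcal C}u_{\mathcal C'}^\top$ on a bridge between $\mathcal C$ and $\mathcal C'$, and contract each leg with the vector of its piece. A piece contributes $N_{\mathcal C}$, $\sqrt{N_{\mathcal C}}$ or $1$ when $d_{\mathcal C}$ is $0$, $1$ or larger. Hence $\Gamma(E_\pi)\ge\rho_\pi$.

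For the circuit, attach $\max\{0,2-d_{\mathcal C}\}$ extra legs to a smallest vertex of each piece. Contracting these legs with $|+\rangle$ gives $E_\pi/\rho_\pi$.

The pieces and bridges form a forest in which every tree now has at least two legs. Root each tree at the output column leg if it contains that leg, and otherwise at a leg other than the output row leg. Orient all bridges and legs away from the root. Each piece then has one entry and at least one exit.

Split each vertex $v$ into $v^-\to v^+$, joined by an identity edge. This does not change the sum. In each piece, orient a path from the entry to one exit, passing through each of its vertices from $v^-$ to $v^+$.

Every remaining edge of the piece lies on a cycle. The piece can therefore be completed by adding paths with new inner vertices and old endpoints $v,v'$, possibly equal. Name the endpoints so that $v^-$ does not follow $v'^-$ in a topological order, and run the new path from $v^-$ to $v'^+$, passing through its inner vertices as before. This preserves acyclicity. Attach any other exits to the $+$ copies of their vertices.

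Every split vertex now has $p\ge1$ incoming and $q\ge1$ outgoing wires. It acts as $\sum_i|i\rangle^{\otimes q}\langle i|^{\otimes p}$, a product of copy maps and their transposes. Each original edge acts as its input matrix or the transpose, which costs one query. All these operators have factor one. Multiplying them in topological order gives the circuit, and with it $\Gamma(E_\pi)\le\rho_\pi$. ∎

**Theorem 7 (Equivariant maps).** *Every $\Phi$ as in Problem 2 has an exact implementation with factor at most $C_{k,m}\Gamma(\Phi)$, $O(mk)$ queries and $C_{k,m}(a+n)$ gates, where $C_{k,m}=(2km)^{O(k)}$.*

*Proof.* We first reduce to multilinear maps. By the coefficient bound along lines, each homogeneous part of $\Phi$ is bounded by $2^{O(k)}\Gamma(\Phi)$. Polarizing the part of degree $j$ costs a further factor $j^j/j!\le e^j$. Splitting each argument into its $m$ components gives $m^j$ equivariant $j$-linear maps of single matrices. It therefore suffices to treat a multilinear equivariant $\Psi$ with at most $k$ arguments.

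Call a partition *admissible* if it has at most $N_\tau$ blocks of each type $\tau$. Write $\pi\le\sigma$ if $\pi$ refines $\sigma$. By equivariance, a coefficient of $\Psi$ depends only on which slots of the same type carry equal indices, and this pattern is an admissible partition. Möbius inversion on the admissible partitions thus gives
$$
\Psi=\sum_{\pi\text{ admissible}}c_\pi E_\pi .
$$
A coarsening of an admissible partition that respects types is admissible. So the Möbius function $\mu$ is that of the partition lattice. Both $|\mu|$ and the number of partitions are at most $(2k)^{O(k)}$.

We now bound each term separately. Let $q$ be the least power of two with $q\ge2k+2$. Put $q_\tau=\min\{q,N_\tau\}$, and identify $[N_\tau]$ with $[q_\tau]\times[N_\tau/q_\tau]$. Call the first coordinate the *color*. Let $E'_\pi$ and $\rho'_\pi$ refer to the reduced sizes $N_\tau/q_\tau$.

Given an admissible $\sigma$, assign distinct colors to its blocks of each type. For contractions $B_e$ of the reduced sizes, set $A_e=|u_e\rangle\langle v_e|\otimes B_e$, where $u_e,v_e$ are the colors of the two slots of input $e$. Let $\Psi^\sigma(B)$ be the block of $\Psi(A)$ selected by the colors of the output slots. Then $\|\Psi^\sigma(B)\|\le\Gamma(\Psi)$. A term $E_\pi$ contributes exactly when the coloring is constant on the blocks of $\pi$, so
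$$
\Psi^\sigma(B)=\sum_{\pi\le\sigma}c_\pi E'_\pi(B),\qquad
c_\pi E'_\pi(B)=\sum_{\sigma\le\pi}\mu(\sigma,\pi)\Psi^\sigma(B).
$$
Both sums range over admissible partitions. Lemma 3 now gives $|c_\pi|\rho'_\pi\le(2k)^{O(k)}\Gamma(\Psi)$. Since $\rho_\pi\le q^{2k+2}\rho'_\pi$, we obtain
$$
\sum_\pi|c_\pi|\rho_\pi\le(2k)^{O(k)}\Gamma(\Psi).
$$

Take the linear combination of the circuits from Lemma 3. Each makes at most $k$ queries. With controlled swaps, all of them can share $k$ rounds, each containing one controlled use of every oracle and of its inverse. ∎

Suppose that an equivariant $\Phi$, polynomial or not, has a $T$-query implementation with error $\epsilon$. Averaging the polynomial of Lemma 1 over permutations makes it equivariant without increasing the error. Theorem 7 then gives an implementation with the same error, factor $C_{T,m}(\Gamma(\Phi)+\epsilon)$ and $C_{T,m}(a+n)$ gates. The same averaging applies to any approximating polynomial, which proves the converse stated after Theorem 2.

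**Remark 1.** The product of factor and query count can be $2^{\Omega(\sqrt k)}\Gamma(\Phi)$, even for $m=4$. Ambainis and Belovs [20, Corollary 2] give partial functions of $r$ bits that need $\widetilde\Omega(r^{1/3})$ quantum queries. Each agrees with a polynomial $R$ of degree $O(\log r)$ that lies in $[0,1]$ on the whole cube. Write $R$ multilinearly in $\pm1$ variables, so that it is bounded by one on $[-1,1]^r$.

Index these variables by binary words $\omega$ of length $\lceil\log_2r\rceil$. For contractions $L_0,L_1,Z$ and a vector $v$ of norm at most one, substitute $v^\top L_\omega^\top ZL_\omega v$, where $L_\omega$ is the product along $\omega$. The result is equivariant, is bounded by one, and has degree $O(\log^2r)$. Take $L_0,L_1$ to be the child maps of a binary tree, $v$ its root, and $Z$ the phase oracle on its leaves. Amplitude estimation on an implementation with factor $\alpha$ and $T$ queries computes the function with $O(\alpha T)$ queries.

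### 5. Quantum softmax and multilayer transformer

**Theorem 8 (Full softmax).** *Let $\beta\ge1$ and $0<\epsilon\le1/2$. The row-wise map $A\mapsto\mathrm{softmax}(\beta A)$ has an implementation with factor $10\beta$, error $\epsilon$ and $\beta^5\,\mathrm{polylog}(N\beta/\epsilon)$ queries. Its output block is real.*

*Proof.* Let $\lambda=C\ln(N\beta/\epsilon)$ with $C$ large. Call a quantity *negligible* if it is at most $\mathrm{poly}(N,\beta,\lambda)e^{-\lambda}$. Negligible errors in the entries give a negligible error in spectral norm.

*Capped exponentials.* For $M\ge1$ and a standard Gaussian $\xi$, define
$$
F_M(u)=e^{-1/(2\lambda^2)}\,\mathbb E\min\{e^{u+\xi/\lambda},eM\}.
$$
This function is increasing and $eM$-Lipschitz. It satisfies
$$
(1-e^{-\lambda})\min\{e^u,M\}\le F_M(u)\le\min\{e^u,eM\}.\tag{4}
$$
For the lower bound with $e^u\le M$, restrict the expectation to $\xi\le\lambda$, which gives $e^u\Pr[\xi\le\lambda-1/\lambda]$. Monotonicity covers $e^u>M$. As a Gaussian convolution, $F_M$ is entire, with $|F_M(u+iv)|\le eMe^{\lambda^2v^2/2}$.

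*A sum over scales.* Write $\Pi=\mathrm{softmax}(\beta A)$ and $Z_i=\sum_je^{\beta A_{ij}}$. We have $Z_i\le Ne^\beta$, and Jensen's inequality gives $Z_i\ge Z_-:=Ne^{-\beta/\sqrt N}$. Put
$$
\theta_t=\ln(Z_-/\lambda)+t\ln2,\qquad 0\le t\le t_*=\lceil(2\beta+2\lambda)/\ln2\rceil .
$$
Fix a row $i$ and let $z_t=Z_ie^{-\theta_t}$. Then $z_0\ge\lambda$ and $z_{t_*}\le e^{-\lambda}$. Define
$$
G(z)=\int_1^2e^{-rz}dr=\frac{e^{-z}-e^{-2z}}z .
$$
The sum $\sum_tz_tG(z_t)$ telescopes to $e^{-z_{t_*}}-e^{-2z_0}$. So $\Pi_{ij}$ equals $\sum_tG(z_t)e^{\beta A_{ij}-\theta_t}$ up to a negligible error.

Let $f_t(x)=F_\lambda(\beta x-\theta_t)$ and $s_t=\sum_jf_t(A_{ij})$. We may replace each term of the sum by $G(s_t)f_t(A_{ij})$. If $z_t\le\lambda$, the change is negligible by Eq. (4) and the fact that $G$ is $2$-Lipschitz. If $z_t>\lambda$, Eq. (4) gives $s_t\ge\lambda-1$. The old and new terms are then at most $e^{-z_t}$ and $e^{-s_t}$, and both are negligible.

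*Weighted norms.* We claim that $\|f_t\|_w\le e^2\lambda\beta^2$. Where $\beta^2w(x)\ge1$, use $f_t\le e\lambda$. Elsewhere $|\beta x|<1$ and $\beta<\sqrt N$, so $f_t(x)\le e^{1-\theta_0}\le e^2\lambda/N$. The same two cases give $\Pi_{ij}\le e^2\beta^2w(A_{ij})$. The row sums of $\Pi$ are one and its column sums are at most $2e^2\beta^2$, so $\|\Pi\|\le4\beta$.

*The circuit.* By the strip bound, $f_t$ has a polynomial approximation $p_t$ of degree $O(\beta\lambda^2)$ with negligible error. Theorem 5 encodes both $p_t^\circ(A)$ and its diagonal matrix of row sums with a factor $B=\Theta(\lambda\beta^2)$.

The function $y\mapsto\int_1^2F_1(-rBy)\,dr$ is bounded by $e$ and is $O(B)$-Lipschitz. For $y\ge0$ it is within $e^{-\lambda}$ of $G(By)$. It has an approximation of degree $O(B\lambda^2)$ with negligible error. QSVT on the row sums therefore encodes the diagonal matrix of the values $G(s_t)$ with constant factor and negligible error.

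Multiply this matrix by $p_t^\circ(A)$ and sum over $t$. The factor and the query count are both $\beta^3\,\mathrm{poly}(\lambda)$. Amplification to factor $10\beta$ uses this circuit $\beta^2\,\mathrm{poly}(\lambda)$ times. All blocks are real. ∎

Let LN center each row and scale it to unit length, as in Ref. [3]. A layer maps $S\in\mathbb R^{N\times d}$, with $d$ a power of two, to
$$
S'=\mathrm{LN}\big(Y+\mathrm{GELU}^\circ(YM_1)M_2\big),\qquad
Y=\mathrm{LN}\big(S+\mathrm{softmax}(SW_qW_k^\top S^\top)\,SW_v\big).
$$
The hidden width is $O(d)$, and the temperature is absorbed into the weights.

**Corollary 2 (Multilayer transformer).** *Let $\kappa\ge2$ and $0<\epsilon\le1/2$. Suppose that the input and all weights have exact encodings with factor at most $\kappa$, and that every layer output has spectral norm at most $\kappa$. Suppose also that every row entering LN has length at least $1/\kappa$ after centering. Then the whole output of $L$ layers can be encoded with factor $O(\kappa)$, error $\epsilon$ and $(\kappa L\log(Nd/\epsilon))^{O(L)}$ queries.*

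*Proof.* Run every operation with error $\delta$. Theorem 8 implements softmax, and Corollary 1 implements GELU.

For LN, center a matrix by multiplying it on the right by $I-|+\rangle\langle+|$, and call the result $X$. Its squared row lengths form the diagonal matrix $\Delta^\top(XX^\top\otimes I)\Delta$. By Ref. [1, Corollary 67], a polynomial bounded by one, of degree $O(y_0^{-1}\log(1/\delta))$, approximates $\frac12\sqrt{y_0/y}$ on $[y_0,1]$. QSVT with $y_0=1/\mathrm{poly}(\kappa)$ gives the inverse row lengths.

Each operation keeps the factors polynomial in $\kappa$ and uses its inputs $\mathrm{poly}(\kappa,\log(Nd/\delta))$ times. A layer contains a constant number of operations, after which amplification resets the factor to $4\kappa$.

Every intermediate circuit exactly encodes a real matrix, so the next operation applies to it. Near the true values, each operation is $\mathrm{poly}(N,d,\kappa)$-Lipschitz. Hence $\delta=\epsilon(Nd\kappa)^{-CL}$ suffices. Multiplying the query counts over the layers proves the claim. ∎

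## Appendix D: Technical tools

### 1. Splitting a polynomial

**Lemma 4.** *Let $h$ have degree at most $\ell$, where $\ell\ge1$, and let $0<\eta\le1/(16\ell)$. Suppose that $|h(x)|\le x^2+\eta^2$ on $[-1,1]$. Then $h=h(0)+bx+x^2g$ with $|b|\le11\eta$ and $\|g\|_\infty\le8$.*

*Proof.* Define $b$ and $g$ by the stated identity, and let $G=\|g\|_\infty$. We have $|h(0)|\le\eta^2$, and evaluating at $\eta$ gives $|b|\le(3+G)\eta$. For $|x|\ge4\eta$, it follows that
$$
|g(x)|\le1+\frac18+\frac{3+G}4 .
$$
For $|x|\le4\eta$, Bernstein's inequality adds at most $4\eta\cdot2\ell G\le G/2$. Thus $G\le15/8+3G/4$, so $G\le8$. ∎

**Lemma 5.** *Every polynomial $h$ of degree at most $\ell$, where $\ell\ge1$, can be written as $h=bx+x^2g_2+g_0/N$. Here $g_0,g_2$ are polynomials of degree $O(\ell)$, and $\sqrt N|b|$, $\|g_0\|_\infty$ and $\|g_2\|_\infty$ are at most $11\|h\|_w$.*

*Proof.* Rescale so that $\|h\|_w=1$. If $\sqrt N\ge16\ell$, apply Lemma 4 with $\eta=N^{-1/2}$ and take $g_0=Nh(0)$.

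Otherwise, let $q$ be the least odd integer with $q\ge\sqrt N$, so that $q\le3\sqrt N\le48\ell$. Let $\phi(x)=(\mathsf T_q(x)/(qx))^2$, where $\mathsf T_q$ is the Chebyshev polynomial. This is an even polynomial with $\phi(0)=1$. For $x=\sin\theta$,
$$
\phi(x)=\Big(\frac1q\sum_{|j|<q/2}\cos2j\theta\Big)^2 .
$$
Since $1-\cos2j\theta\le2j^2x^2$, we obtain
$$
0\le\phi\le\min\{1,(qx)^{-2}\},\qquad 1-\phi\le q^2x^2 .
$$
Take $b=0$, $g_0=Nh\phi$ and $g_2=h(1-\phi)/x^2$. Then $|g_0|\le2$ and $|g_2|\le1+q^2/N\le10$. ∎

### 2. Moments of a random matrix

The next proof uses the comparison with a small Gaussian matrix introduced by Bandeira and van Handel [21].

**Lemma 6.** *There is a positive integer $C_0$ with the following property. Let $r\ge2$ be even and $K>0$. Let $X$ be an $m\times m$ matrix with independent centered entries such that $\mathbb EX_{ij}^{2k}\le\min\{1,r/m\}\,k!\,K^{-k}$ for all $k\ge1$. Then*
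$$
\mathbb E\|X\|^r\le\max\{m,r\}\,(C_0r/K)^{r/2}.
$$

*Proof.* Pad with zeros so that $m\ge r$. By symmetrization, at the cost of a factor $2^r$, we may assume that the entries are symmetric. Put $p=r/2$.

Expand $\mathbb E\operatorname{tr}(XX^\top)^p$ over closed walks in the complete bipartite graph. Only walks that use each edge an even number of times contribute. Group them into shapes, up to relabeling of rows and columns.

Suppose a shape has $u$ rows, $v$ columns and $e$ distinct edges, with multiplicities $2k_1,\dots,2k_e$. It is connected, so $u+v-1\le e\le p$. Its contribution is at most
$$
m^{u+v}(r/m)^eK^{-p}\prod_ik_i!\;\le\; m\,r^{u+v-1}K^{-p}\prod_ik_i! .
$$

Let $G$ be an $r\times r$ standard Gaussian matrix. Since $u,v\le r/2$ and $(2k-1)!!\ge k!$, the same shape contributes at least $(r/2)^{u+v-1}\prod_ik_i!$ to $\mathbb E\operatorname{tr}(GG^\top)^p$. Summing over shapes gives
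$$
\mathbb E\|X\|^r\le m(2/K)^p\,\mathbb E\operatorname{tr}(GG^\top)^p\le m(2/K)^p\,r\,\mathbb E\|G\|^r .
$$
The standard estimate $\mathbb E\|G\|^r\le(C\sqrt r)^r$ [18, Theorem 4.4.5] completes the proof. ∎
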